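# Comparison Graph Truncation Changes the Convergence Rate of Bradley–Terry Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) are commonly Bradley–Terry fits to pairwise judgments. A recent proposal repeats each judgment and discards the comparisons on which the judge disagrees with itself. Its theory fixes the number of models and finds a gain of a constant factor. We let the number of models grow and show that truncation can change the convergence rate. Suppose that each model has $D$ retained comparisons on average, each is wrong with probability $\eta$, and the ridge penalty is $\lambda$. The Kendall error then has exact order $\eta^{1/4}D^{-1/2}+\lambda^{1/6}D^{-2/3}+D^{-1}$, and we find its limiting constant whenever the last term is negligible. For a judge with bounded bias, truncation attains the minimax rate, which is the square of the error left by majority or fractional votes. The proof rests on a bound that needs neither a correct model nor a bounded score range. The same method shows that, under a correct model with regularly spaced scores, one global fit is asymptotically minimax, including the constant, even when the score range diverges.

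## 1 Introduction

Open-ended responses of LLMs are often evaluated in pairs, by people or by another LLM (Zheng et al., 2023; Chiang et al., 2024). The verdicts form a comparison graph, and a Bradley–Terry (BT) fit turns this graph into a ranking (Bradley & Terry, 1952). An LLM judge can be asked the same question many times. The evaluator must therefore decide how its repeated verdicts should enter the fit.

Anonymous (2026) proposes truncation: keep a comparison only if enough of its verdicts agree. That paper computes the limiting error for a fixed number of nearly equal models. With many repetitions, the best cutoff is worth a factor of $32/27$ in sample size over majority vote. The paper also simulates a judge whose accuracy stays fixed, and notes that this case lies outside its theorem. It remains to determine how much truncation can gain, and for which judges.

The difficulty is that successful truncation removes the usual hypotheses of BT theory. The retained outcomes need not follow a BT model. They are also nearly free of cycles, so the fitted scores spread over a very wide range and most comparisons contribute almost no curvature to the likelihood.

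We show that this spreading is the source of a large gain. Wrong verdicts pull the fitted scores together. When a fraction $\eta$ of the verdicts is wrong and the ridge is negligible, the scores occupy a range of order $\eta^{-1/2}$. A model with $D$ comparisons then has about $D\sqrt\eta$ opponents whom the fit regards as close. Fluctuations among these opponents move its normalized rank by about $\sqrt{D\sqrt\eta}/D$. Thus lowering $\eta$ keeps helping long after nearly all verdicts are correct. Theorem 1 makes this description precise.

### 1.1 Our Contributions and Paper Organization

- **Method.** We analyze the BT estimator by writing its fitted probabilities as an average of rankings. This gives a finite sample bound with no logarithmic factor and no dependence on the score range. It allows misspecification and retention rates that vary across pairs.
- **Theory.** We determine the order of the ranking error along the cutoff and ridge paths, together with its limiting constants. The limiting distribution of the scores solves a linear equation.
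- **Consequences.** Truncation can improve the error from $d^{-1/2}$ to the optimal $d^{-1}$, where $d$ is the number of judged comparisons per model. For judges with polynomial tails, we locate the exact boundary at which the rate improves. We also prove exact asymptotic minimaxity under a correct BT model.

Section 2 defines the estimators, Section 3 states the main theorems, and Section 4 gives their consequences. Proofs are in the appendices.

### 1.2 Related Work

**Repeated judgments.** The estimator, the aggregation rules and the loss that we study are those of Anonymous (2026). Saha et al. (2026) allocate repeated calls in order to estimate judge scores. Aiyer & Shao (2026) study how many repetitions are needed to rank under heterogeneous BT preferences.

**Bradley–Terry estimation.** Simons & Yao (1999), Chen et al. (2019) and Gao et al. (2023) obtain entrywise guarantees under a correct model, with conditions on the score range. Han et al. (2026) treat general comparison graphs, and Rajkumar & Agarwal (2014) study consistency beyond the BT model. The closest result is by Chen et al. (2022). They find the minimax Kendall rate for regularly spaced scores with a wide range, and attain it by fitting groups of similar strength separately. In their polynomial regime, with a fixed number of comparisons per pair, we show that the global fit suffices and attains the exact constant.

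**Noisy sorting.** Algorithms designed for a common error probability achieve optimal or nearly optimal rates without repeated judgments (Braverman & Mossel, 2008; Mao et al., 2018). Our subject is the estimator that leaderboards use. Our proofs borrow the Gumbel representation of BT probabilities (Yellott, 1977), the dyadic splitting of rankings (de la Vega, 1983), and the counting of rankings near a fixed one (Mao et al., 2018). Bounds that improve with the best attainable loss are known as optimistic rates (Srebro et al., 2010).

## 2 Methods: Weights, Truncation, and Ranking

There are $n\ge2$ models and $m$ prompts. For the analysis, label the models so that a larger index is better. A *unit* consists of a prompt and a pair of models. Each unit is judged with probability $p\in(0,1]$, and we put $d=nmp$. The complete design has $p=1$.

A judged unit has a latent probability $Q$ that a call favors the better model. It receives $K$ calls, independent given $Q$. Its *agreement* is the larger of the two vote shares. We write $K=\infty$ when the vote shares are $Q$ and $1-Q$ themselves, as when label probabilities are read from the judge. Different units are independent.

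An aggregation rule gives unit $(s,i,j)$ a weight $w_{sij}=w_{sji}\in[0,1]$ and credits a share $y_{sij}=1-y_{sji}\in[0,1]$ to model $i$. Unjudged units have weight zero. Anonymous (2026) compares the following rules, with equal vote counts settled by a fair coin.

| Rule | Weight | Share |
|---|---|---|
| Dense Vote | $1$ | majority outcome |
| Full Vote | $1$ | vote share |
| Agree-Wt | agreement | majority outcome |
| Truncation | $\mathbf 1\{\text{agreement}\ge\tau\}$ | majority outcome |

Let $\sigma(x)=1/(1+e^{-x})$ and $J(x)=\log(1+e^{-x})$. For $\lambda>0$, the estimator $\widehat\theta$ is the unique minimizer of

$$L(\theta)=\sum_s\sum_{i\ne j}w_{sij}y_{sij}J(\theta_i-\theta_j)+\frac\lambda2\|\theta\|_2^2. \tag{1}$$

It is automatically centered. Its expected normalized Kendall error is

$$\mathcal R=\binom n2^{-1}\sum_{i<j}\Big(\mathbb P[\widehat\theta_i>\widehat\theta_j]+\tfrac12\mathbb P[\widehat\theta_i=\widehat\theta_j]\Big).$$

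The symbol $\asymp$ means equality up to constant factors, and $\Phi$ is the standard normal distribution function.

## 3 Theoretical Analysis: Ranking Error with Many Models

### 3.1 The Error along the Truncation Path

In the *common-law model*, the pair $(w,y)$ has the same law on every unit, where $y$ is the share of the better model. This holds whenever the $Q$'s are identically distributed, as in the fixed-signal example of Anonymous (2026). The law may depend on $n$. Define

$$r=\mathbb Ew,\qquad D=nmr,\qquad \eta=\frac{\mathbb E[w(1-y)]}{r}.$$

Under truncation, $r$ is the probability that a unit is judged and retained, and $\eta$ is the error rate of retained units.

**Theorem 1 (The rate along the truncation path).** *Fix $m$, $\bar r<1$ and $\bar\eta<1/2$. Consider truncation in the common-law model. Uniformly over $n\ge2$, $r\le\bar r$, $\eta\le\bar\eta$, $D\ge1$ and $0<\lambda\le D$,*

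$$\mathcal R\asymp\frac{\eta^{1/4}}{D^{1/2}}+\frac{\lambda^{1/6}}{D^{2/3}}+\frac1D. \tag{2}$$

The three terms come from wrong verdicts, from the ridge, and from missing comparisons. In particular, a fixed ridge limits the rate to $D^{-2/3}$ even when every retained verdict is correct.

To state the constants, put

$$\nu=\lambda/D,\qquad \kappa=\sqrt\eta+\nu^{1/3},\qquad V_n(z)=\operatorname{Var}\big(w(y-z)\big)/r.$$

The function $V_n$ is a nonnegative quadratic with bounded coefficients. Under truncation, its leading coefficient is $1-r$.

**Theorem 2 (The limiting error).** *Fix $m$ and consider any aggregation rule in the common-law model. Let $n\to\infty$ with $D\kappa\to\infty$ and $V_n\to V$. In each case below, there is a unique even probability density $f$, supported on an interval $[-T,T]$ and positive inside it, that solves the stated equation on that interval.*

*(i) Suppose $(\eta,\nu)\to(\eta_0,\nu_0)\ne(0,0)$, with $\eta_0<1/2$ and $\nu_0<\infty$. Let $(1-2\eta_0)f-\sigma'*f=\nu_0$. Then*

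$$\sqrt D\,\mathcal R\to\frac{2}{\sqrt\pi(1-2\eta_0)}\int\Big(\int V\big(\sigma(|t-t'|)\big)f(t')\,dt'\Big)^{1/2}f(t)\,dt. \tag{3}$$

*(ii) Suppose $\kappa\to0$, $\eta/\kappa^2\to\alpha$ and $\nu/\kappa^3\to\beta$. Let $\frac{\pi^2}6f''+2\alpha f+\beta=0$ with $f(\pm T)=0$, and let $\omega$ be the coefficient of $z^2$ in $V$. Then*

$$\sqrt{D/\kappa}\;\mathcal R\to2\sqrt{\frac{\omega(2\log2-1)}\pi}\int f(t)^{3/2}\,dt. \tag{4}$$

The density $f$ describes the scores, multiplied by $\kappa$ in case (ii). With a negligible ridge, it is a principal eigenfunction in case (i) and a cosine in case (ii). For truncation with $r\le\bar r$, equation 4 gives

$$\mathcal R\sim c_1\sqrt{1-r}\;\eta^{1/4}D^{-1/2}\quad(\beta=0),\qquad \mathcal R\sim c_2\sqrt{1-r}\;\lambda^{1/6}D^{-2/3}\quad(\alpha=0),$$

where $c_1\approx0.455$ and $c_2\approx0.462$.

### 3.2 A Bound for Heterogeneous Judges

The upper bound does not require a common law. Let $a_{ij}=\mathbb E\sum_sw_{sij}y_{sij}$ be the expected wins of $i$ over $j$. For $i<j$, define the separation

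$$\Gamma_{ij}=a_{ji}-a_{ij}+\sum_{l\ne i,j}\min\{a_{jl}-a_{il},\;a_{li}-a_{lj}\}.$$

If all pairs have equal expected weight, $\Gamma_{ij}$ is the difference between the expected total wins of $j$ and $i$.

**Theorem 3 (A bound free of the score range).** *Let $c,\rho>0$ and $D=n\rho$. Suppose that $c\rho\le a_{ij}+a_{ji}\le\rho$ and $\Gamma_{ij}\ge c\rho(j-i)$ for all $i<j$. Then, for all $n,m$ and $\lambda>0$,*

$$\mathcal R\le\frac CD\Big(1+\sqrt{\min_\theta\mathbb EL(\theta)/n}\Big), \tag{5}$$

*where $C$ depends only on $c$. If also $a_{ij}\le\eta\rho$ for all $i<j$, then $\mathcal R$ is at most a constant times the right side of equation 2.*

The theorem allows truncation to remove close pairs more often than distant ones. It assumes neither transitive win probabilities nor a connected graph.

Appendix A proves Theorem 3. Adding Gumbel noise to the fitted scores produces a random ranking whose pairwise probabilities are exactly the fitted ones. This reduces the error in the estimating equations to a maximum over rankings. Appendix B refines the argument with a dual bound on equation 1 to prove Theorem 2. Appendix C deduces Theorem 1.

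## 4 Consequences

### 4.1 When Truncation Improves the Rate

**Corollary 4 (Comparison of aggregation rules).** *Fix $m$ and let $d\to\infty$.*

*(a) Fix $1/2\le q_0<\tau<q_1\le1$ and $p_0>0$. Suppose every unit has $Q\ge1-q_0$ almost surely and $\mathbb P[Q\ge q_1]\ge p_0$. The laws may otherwise differ arbitrarily across units. For a sufficiently large constant $C$, truncation at $\tau$ with $K\ge C\log d$ and $\lambda\le d^{-2}$ has $\mathcal R=O(1/d)$.*

*(b) Suppose the $Q$'s have a fixed common density $g$, with $g(q)\ge g(1-q)$ for $q>1/2$ and $0<\mathbb P[Q<1/2]<1/2$. Every procedure has error $\Omega(1/d)$ for some true ranking, even with $K=\infty$. Dense Vote, Full Vote and Agree-Wt have $\mathcal R\asymp d^{-1/2}$ for every choice of $K$ and $0<\lambda\le d$.*

*(c) In addition to the conditions of (b), let $K=\infty$ and $p\le1/2$. Suppose $\mathbb P[Q\ge1-t]\asymp t^{\gamma_+}$ and $\mathbb P[Q\le t]\asymp t^{\gamma_-}$ for $0<t\le1/2$, where $0<\gamma_+<\gamma_-$. Then truncation satisfies*

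$$\inf_{\tau,\;0<\lambda\le D}\mathcal R\asymp d^{-\max\left\{\frac12,\ \frac{\gamma_--\gamma_+}{\gamma_-+\gamma_+}\right\}}.$$

Part (a) describes a judge with bounded bias: it may often lean the wrong way, but never with probability above $q_0$. The uniform density on $[0.3,1]$ satisfies both (a) and (b). For this judge, truncation is rate optimal among all procedures, while no number of repetitions moves the other three rules beyond $d^{-1/2}$.

By part (c), the rate improves exactly when $\gamma_->3\gamma_+$. In other words, the probability of a confident error must be much smaller than the cube of the probability of a confident correct verdict.

### 4.2 Optimality under a Correct Bradley–Terry Model

**Theorem 5 (Exact asymptotic minimaxity).** *Fix $m$ and $C_0$. Suppose each judged unit has weight one and a binary outcome drawn from the BT model with centered scores $\theta^\star$, where*

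$$\delta\le\theta^\star_{i+1}-\theta^\star_i\le C_0\delta,\qquad \delta\ge1/n,\qquad p/\delta\to\infty.$$

*Let $\mathcal R^\star$ be the minimax Kendall error over all assignments of these scores to the models, for procedures that know the score values. If $0<\lambda\le n/\|\theta^\star\|_2^2$, then*

$$\mathcal R/\mathcal R^\star\to1,\qquad \mathcal R^\star\asymp\frac1{n\sqrt{p\delta}}.$$

The score range, of order $n\delta$, may grow almost linearly in $n$. The number of comparisons with close opponents, of order $p/\delta$, may diverge arbitrarily slowly. The proof is in Appendix D.

### 4.3 Scope

The results concern average Kendall error with independent units, and the constants are asymptotic in $n$. The gain in Corollary 4 is a property of the BT estimator, since truncation adds no information. It also requires confident errors to be rare. The density $1+0.6(2q-1)$ simulated by Anonymous (2026) has $\eta\ge0.2$ at every cutoff, so there truncation changes only the constant in equation 3. We report no experiments.

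## A Proof of Theorem 3

We first control the random graph uniformly over rankings, and then transfer this control to scores. Constants $C$ may change between lines. Write

$$A_{ij}=\sum_sw_{sij},\qquad \rho_{ij}=\mathbb EA_{ij}\in[c\rho,\rho],\qquad B_{ij}=A_{ij}-\rho_{ij}.$$

For permutations $\pi,\pi^\circ$, let $E$ be the set of pairs that they order differently, and put

$$\Lambda(\pi,\pi^\circ)=\Big|\sum_{\{i,j\}\in E}B_{ij}\Big|+\sum_i\Big|\sum_{j\ne i}B_{ij}\big(\mathbf 1\{\pi(i)>\pi(j)\}-\mathbf 1\{\pi^\circ(i)>\pi^\circ(j)\}\big)\Big|.$$

The displacement $|\pi(i)-\pi^\circ(i)|$ is at most the number of pairs in $E$ containing $i$. Hence

$$\sum_i|\pi(i)-\pi^\circ(i)|\le2|E|. \tag{6}$$

**Lemma 6 (Uniform control over rankings).** *For each fixed $\pi^\circ$, the variable*

$$Z(\pi^\circ)=\max_\pi\frac{\Lambda(\pi,\pi^\circ)}{n+\sqrt{n\rho|E|}}$$

*satisfies $\mathbb EZ(\pi^\circ)^2\le C$ for an absolute constant $C$.*

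*Proof.* Relabel so that $\pi^\circ$ is the identity. Then $\Lambda\le2\max_z|\sum_Ez_{ij}B_{ij}|$, where $(z_{ij})_{i<j}$ ranges over the array of ones and the $2^n$ arrays $z_{ij}=\epsilon_i-\epsilon_j$ with $\epsilon\in\{\pm1\}^n$. For a fixed array and a fixed set $F$ of pairs, Bernstein's inequality gives

$$\mathbb P\Big[\Big|\sum_Fz_{ij}B_{ij}\Big|>C\big(\sqrt{\rho|F|x}+x\big)\Big]\le2e^{-x}. \tag{7}$$

Fix a power of two $I\le n^2$ and consider permutations with $I/2<|E|\le I$. Let $h$ be the least power of two with $h\ge\max\{1,I/n\}$. At level $t$, give model $i$ the block label $\chi_t(i)=\lceil2^t\pi(i)/h\rceil$. Stop at the first $t^*\ge0$ for which $2^{t^*}=h$ or $2^{t^*}\ge\rho I/n$.

By equation 6, $\sum_i|\chi_0(i)-\lceil i/h\rceil|\le3n$. There are therefore at most $2^n\binom{4n}n\le32^n$ possibilities for $\chi_0$. Each further level splits every block in two, so there are at most $32^n2^{nt}$ possibilities for $\chi_t$.

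Let $E_t=\{i<j:\chi_t(i)>\chi_t(j)\}$, and let $F_t$ be the set of pairs with equal labels at level $t$. The labeling $\chi_t$ determines these sets at all levels up to $t$. Moreover,

$$E_0\subseteq E_1\subseteq\dots\subseteq E,\qquad E\setminus E_t\subseteq F_t,\qquad |F_t|\le\tfrac n2(h2^{-t}-1)\le I2^{-t}.$$

The stopping rule gives $\rho|F_{t^*}|\le n$ and $(t^*+1)^2\le C(1+\sqrt{\rho I/n})$.

For $u\ge1$, apply equation 7 to $E_0$, to each $E_t\setminus E_{t-1}$, and to $F_{t^*}$, taking $x=C'un(t+1)$ at level $t$. For large $C'$, a union bound over arrays, labelings, levels and $I$ leaves failure probability at most $e^{-u}$. Outside this event, using $|B_{ij}|\le B_{ij}+2\rho$ on $F_{t^*}$,

$$\begin{aligned}\Big|\sum_Ez_{ij}B_{ij}\Big|&\le Cu\sum_{t=0}^{t^*}\Big(\sqrt{n\rho I2^{-t}(t+1)}+n(t+1)\Big)+2\sum_{F_{t^*}}(B_{ij}+2\rho)\\&\le Cu\big(n+\sqrt{n\rho I}\big).\end{aligned}$$

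Thus $\mathbb P[Z>Cu]\le e^{-u}$, which proves the lemma. □

Now let $\theta^\star$ be any deterministic vector. Put $\widehat P_{ij}=\sigma(\widehat\theta_i-\widehat\theta_j)$ and $P^\star_{ij}=\sigma(\theta^\star_i-\theta^\star_j)$, and define

$$\Delta=\sum_{i<j}|\widehat P_{ij}-P^\star_{ij}|,\qquad \Delta_A=\sum_{i<j}A_{ij}|\widehat P_{ij}-P^\star_{ij}|,\qquad e_i=-\sum_{j\ne i}B_{ij}(\widehat P_{ij}-P^\star_{ij}).$$

**Lemma 7 (From rankings to scores).** *With $C$ depending only on $c$,*

$$\rho\,\mathbb E\Delta\le C(n+\mathbb E\Delta_A),\qquad \mathbb E\sum_i|e_i|\le C\big(n+\sqrt{n\,\mathbb E\Delta_A}\big).$$

*Proof.* Let $g_1,\dots,g_n$ be independent standard Gumbel variables, independent of the data. Let $\pi$ rank $\widehat\theta+g$ and let $\pi^\circ$ rank $\theta^\star+g$. The difference $g_j-g_i$ has distribution function $\sigma$. Given the data, the events $\pi(i)>\pi(j)$ and $\pi^\circ(i)>\pi^\circ(j)$ are therefore nested, with probabilities $\widehat P_{ij}$ and $P^\star_{ij}$. In particular, $\{i,j\}\in E$ with probability $|\widehat P_{ij}-P^\star_{ij}|$.

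Since $\pi^\circ$ is independent of the data, Lemma 6 applies to it. Put $x=\rho\,\mathbb E\Delta$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\Big|\sum_{i<j}B_{ij}|\widehat P_{ij}-P^\star_{ij}|\Big|+\mathbb E\sum_i|e_i|\le\mathbb E\Lambda(\pi,\pi^\circ)\le C(n+\sqrt{nx}).$$

As $\rho_{ij}\ge c\rho$, we obtain $cx\le\mathbb E\Delta_A+C(n+\sqrt{nx})$. Solving for $x$ proves the first claim, and substitution proves the second. □

Let $\xi_i$ be the sum $\sum_{s,\,j\ne i}w_{sij}(y_{sij}-P^\star_{ij})$ minus its mean, and let $v_i=\operatorname{Var}\xi_i$. The condition $\nabla L(\widehat\theta)=0$ says that $\sum_{s,j}w_{sij}y_{sij}=\sum_jA_{ij}\widehat P_{ij}+\lambda\widehat\theta_i$. Rearranging,

$$G_i:=\sum_{j\ne i}\big(a_{ij}\widehat P_{ji}-a_{ji}\widehat P_{ij}\big)-\lambda\widehat\theta_i=-\xi_i-e_i. \tag{8}$$

*Proof of Theorem 3.* For $y\in[0,1]$ and $P\in(0,1)$,

$$|y-P|\le y(1-P)+(1-y)P\le-y\log P-(1-y)\log(1-P).$$

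Summing over units gives $\sum_iv_i\le2\mathbb EL(\theta^\star)$ and

$$\Delta_A\le L(\widehat\theta)+L(\theta^\star)\le2L(\theta^\star). \tag{9}$$

By Lemma 7 and equation 8, $\mathbb E\sum_i|G_i|\le C(n+\sqrt{n\,\mathbb EL(\theta^\star)})$.

Suppose $i<j$ and $\widehat\theta_i\ge\widehat\theta_j$. For $l\ne i,j$, we have $\widehat P_{lj}\ge\widehat P_{li}$. The contribution of $l$ to $G_j-G_i$ is therefore at least

$$(a_{jl}-a_{il})\widehat P_{li}+(a_{li}-a_{lj})\widehat P_{il}\ge\min\{a_{jl}-a_{il},\,a_{li}-a_{lj}\}.$$

The pair itself contributes $2(a_{ji}\widehat P_{ij}-a_{ij}\widehat P_{ji})\ge a_{ji}-a_{ij}$, and the ridge contribution is nonnegative. Hence

$$2\max\{|G_i|,|G_j|\}\ge\Gamma_{ij}\ge c\rho(j-i).$$

Let $N$ count such pairs. Charging each to its endpoint with larger $|G|$ gives $N\le4\sum_i|G_i|/(c\rho)$, so

$$\rho\,\mathbb EN\le C\big(n+\sqrt{n\,\mathbb EL(\theta^\star)}\big). \tag{10}$$

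This proves equation 5.

For the last assertion, take $\theta^\star_i=(i-\frac{n+1}2)/(n\kappa)$, where $\kappa=\sqrt\eta+(\lambda/D)^{1/3}$. Since $J(-x)=J(x)+x$,

$$\mathbb EL(\theta^\star)\le\rho\sum_{i<j}\big[J(\theta^\star_j-\theta^\star_i)+\eta(\theta^\star_j-\theta^\star_i)\big]+\frac{\lambda n}{\kappa^2}\le CnD\kappa. \tag{11}$$

Thus $\mathcal R\le C(1/D+\sqrt{\kappa/D})$, as required. □

## B Proof of Theorem 2

Here $m$ is fixed and all pairs have $\rho_{ij}=\rho\le m$. Let $b_i=\sum_{j\ne i}a_{ij}$. We first show that the error has a Gaussian formula whenever a deterministic vector nearly minimizes $L$. We then construct such a vector.

**Lemma 8 (A Gaussian formula for the error).** *Let $\theta^\star$ be increasing, let $k\to\infty$, and put $h=\sqrt k/\rho$. Suppose that $b_j-b_i\ge c\rho(j-i)$ for $i<j$, and that*

$$\max_iv_i\le Ck,\qquad \rho\sum_{i<j}P^\star_{ij}\le Cnk,\qquad \mathbb E[L(\theta^\star)-L(\widehat\theta)]=o(nk).$$

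*Then*

$$\binom n2\mathcal R=\sum_{i<j}\Phi\Big(-\frac{b_j-b_i}{\sqrt{v_i+v_j}}\Big)+o(nh). \tag{12}$$

*For $M\ge1$, the pairs with $j-i>Mh$ contribute $O(nh/M)$ to the sum.*

*Proof.* Let $\mathrm{kl}$ be the binary relative entropy. Since $\nabla L(\widehat\theta)=0$,

$$L(\theta^\star)-L(\widehat\theta)=\sum_{i<j}A_{ij}\,\mathrm{kl}(\widehat P_{ij}\|P^\star_{ij})+\frac\lambda2\|\widehat\theta-\theta^\star\|_2^2.$$

The inequality $(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x\|y)$ gives $|x-y|\le\mathrm{kl}(x\|y)+2\sqrt{y\,\mathrm{kl}(x\|y)}$. By Cauchy–Schwarz, $\mathbb E\Delta_A=o(nk)$. Lemma 7 then yields

$$\mathbb E\sum_i|e_i|=o(n\sqrt k). \tag{13}$$

Equation 8 now reads

$$\rho\sum_{j=1}^n\sigma(\widehat\theta_i-\widehat\theta_j)-\frac\rho2+\lambda\widehat\theta_i=b_i+\xi_i+e_i.$$

The left side is one strictly increasing function evaluated at $\widehat\theta_i$. Thus the fitted ranking is exactly the ranking by $b_i+\xi_i+e_i$.

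If $i<j$ is inverted or tied, one of $|\xi_i|,|\xi_j|,|e_i|,|e_j|$ is at least $c\rho(j-i)/4$. By Chebyshev's inequality, the $\xi$'s account for $O(nh/M)$ expected pairs with $j-i>Mh$. The same bound holds for the Gaussian sum. The $e$'s account for at most $C\sum_i|e_i|/\rho$ pairs, whose mean is $o(nh)$. Also, there are at most $nh/M$ pairs with $j-i\le h/M$.

For the remaining pairs, $(\xi_i-\xi_j)/\sqrt k$ is a sum of independent centered terms of size $O(k^{-1/2})$. Its variance is $(v_i+v_j+O(m))/k=O(1)$, so the Lindeberg theorem applies uniformly. The threshold $(b_j-b_i)/\sqrt k$ is at least $c/M$, and centered normal distribution functions are equicontinuous away from zero. By equation 13, $(e_i-e_j)/\sqrt k\to0$ in probability for a uniformly chosen remaining pair. These pairs therefore satisfy equation 12 with total error $o(nh)$. Let $M\to\infty$. □

For the rest of this appendix, assume the hypotheses of Theorem 2 and put $\rho=mr$ and $k=D\kappa$. Note that $n\kappa\ge k/m\to\infty$.

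**Lemma 9 (Reference scores).** *The densities in Theorem 2 exist and are unique. Let $u$ be the quantile function of $f$. Set $\theta^\star_i=u((i-\frac12)/n)$ in case (i), and divide this by $\kappa$ in case (ii). Then $\theta^\star$ is centered, and*

$$|\theta^\star_i|\le C/\kappa,\qquad \theta^\star_j-\theta^\star_i\ge\frac{j-i}{Cn\kappa}\quad(i<j). \tag{14}$$

*Uniformly over $1\le l<n$,*

$$\rho\sum_{i\le l<j}P^\star_{ij}=S_l+o(nD\kappa^2),\qquad S_l:=\eta\rho\,l(n-l)+\lambda\sum_{j>l}\theta^\star_j. \tag{15}$$

*For each $\varepsilon>0$, $S_l/(nD\kappa^2)$ is eventually bounded away from zero on $\varepsilon n\le l\le(1-\varepsilon)n$.*

*Proof.* In case (i), let $\mathcal K_T$ be convolution with $\sigma'$ on $L^2[-T,T]$. It is compact and self-adjoint, with a strictly positive kernel. Its norm $\mu(T)$ is thus a simple eigenvalue with a positive even unit eigenfunction $\psi_T$. The function $\mu$ increases continuously and strictly from $0$ to $1$.

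If $\nu_0=0$, positivity of $f$ forces $\mu(T)=1-2\eta_0$ and $f\propto\psi_T$. This determines a solution. If $\nu_0>0$, pairing the equation with $\psi_T$ forces $\mu(T)<1-2\eta_0$, and then

$$f=\nu_0\sum_{t\ge0}(1-2\eta_0)^{-t-1}\mathcal K_T^t1.$$

The mass of this function increases continuously and strictly from zero as $T$ grows. It is at least $2T\nu_0$. It is also at least $\nu_0\langle1,\psi_T\rangle^2/(1-2\eta_0-\mu(T))$, where $\langle1,\psi_T\rangle^2\ge4\mu(T)$ because $\sigma'\le1/4$. The mass therefore diverges at the end of the admissible range, and exactly one $T$ gives mass one.

Integrate the equation for $f$, using symmetry to fix the constant. This gives

$$\int_0^1\sigma\big(u(z)-u(y)\big)\,dy+\nu_0u(z)=\eta_0+(1-2\eta_0)z.$$

Consequently,

$$\iint_{x<z<y}\sigma\big(u(x)-u(y)\big)\,dx\,dy=\eta_0z(1-z)+\nu_0\int_z^1u,$$

since both sides vanish at $z=1$ and have the same derivative. Riemann sums give equation 15.

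In case (ii), put $\zeta=\sqrt{12\alpha}/\pi$. The positive even solutions are

$$\frac\beta{2\alpha}\Big(\frac{\cos\zeta t}{\cos\zeta T}-1\Big)\quad\text{with }\zeta T<\frac\pi2$$

when $\alpha,\beta>0$. They are $3\beta(T^2-t^2)/\pi^2$ when $\alpha=0$, and multiples of $\cos\zeta t$ with $\zeta T=\pi/2$ when $\beta=0$. Each family has exactly one member of mass one.

Let $\varphi=f\circ u$. It is continuous on $[0,1]$, vanishes at the endpoints, and satisfies $u'=1/\varphi$. Integrating the differential equation gives $\frac{\pi^2}6\varphi\varphi'=\alpha(1-2z)-\beta u$, and hence

$$\frac{\pi^2}{12}\varphi(z)^2=\alpha z(1-z)+\beta\int_z^1u. \tag{16}$$

By the mean value theorem, $\theta^\star_j-\theta^\star_i=(j-i)/(n\kappa\varphi(x))$ for some $x$ between the two grid points. As $\varphi$ is bounded, pairs with $j-i>Mn\kappa$ contribute at most $Ce^{-M/C}nD\kappa^2$ to the sum in equation 15. On the other pairs, $\varphi(x)=\varphi(l/n)+o(1)$ uniformly. Since $\int_0^\infty t\sigma(-t)\,dt=\pi^2/12$, the sum is

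$$nD\kappa^2\Big(\frac{\pi^2}{12}\varphi(l/n)^2+o(1)\Big).$$

This also holds within $Mn\kappa$ of an endpoint, where $\varphi(l/n)=o(1)$. Equation 16 now gives equation 15.

In both cases, $f$ is even, bounded and compactly supported, which gives centering and equation 14. The last claim holds because $z(1-z)$ and $\int_z^1u$ are positive on $(0,1)$. □

Let $H$ denote binary entropy. Equation 14 implies, for every $i$,

$$\sum_{j\ne i}\big[H(P^\star_{ij})+\sigma(-|\theta^\star_i-\theta^\star_j|)\big]\le Cn\kappa. \tag{17}$$

**Lemma 10 (The reference scores nearly minimize the loss).** *We have $\mathbb E[L(\theta^\star)-L(\widehat\theta)]=o(nk)$.*

*Proof.* We use the inequality $J(x)\ge H(q)-qx$ for $q\in[0,1]$, which is an equality at $q=\sigma(-x)$. Put

$$L^\circ=\rho\sum_{i<j}H(P^\star_{ij})-\frac\lambda2\|\theta^\star\|_2^2=O(nk).$$

Summation by parts and equations 14 and 15 give

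$$\mathbb EL(\theta^\star)=L^\circ+\sum_l(\theta^\star_{l+1}-\theta^\star_l)\Big(S_l-\rho\sum_{i\le l<j}P^\star_{ij}\Big)=L^\circ+o(nk).$$

Since $0\le L(\widehat\theta)\le L(\theta^\star)$, it suffices to prove $L(\widehat\theta)\ge L^\circ-o_{\mathbb P}(nk)$.

Sort the fitted scores as $t_1\le\dots\le t_n$. Let $U_l$ be the total weighted wins of the $l$ lowest fitted models over the others. From $J(x)=J(|x|)+(-x)_+$,

$$L(\widehat\theta)=\sum_{i<j}A_{ij}J(|\widehat\theta_i-\widehat\theta_j|)+\sum_l(t_{l+1}-t_l)U_l+\frac\lambda2\|t\|_2^2. \tag{18}$$

We bound the first two terms in turn. Equations 10 and 11 give $\rho\,\mathbb EN\le Cn\sqrt k$. By Lemma 6, the total weight of inverted pairs is also $O_{\mathbb P}(n\sqrt k)$.

*The first term.* Draw a mesh $a>0$ with density $a\sigma'(a)/\log2$, and cut the line by a uniformly shifted grid of that mesh. Rank the models by the cells containing their fitted scores, reversing the true order inside each cell. For $i<j$ and $x=(\widehat\theta_j-\widehat\theta_i)_+$, this ranking inverts the pair with probability

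$$\frac1{\log2}\int_0^\infty(a-x)_+\sigma'(a)\,da=\frac{J(x)}{\log2}.$$

Let $X=\rho\sum_{i<j}J((\widehat\theta_j-\widehat\theta_i)_+)$, and let $X_A$ be the same sum with weights $A_{ij}$ in place of $\rho$. Averaging Lemma 6 over the grid gives $|X_A-X|\le CZ(\mathrm{id})(n+\sqrt{nX})$.

The first term of equation 18 differs from $X_A$ only on inverted pairs, hence by $O_{\mathbb P}(n\sqrt k)$. Thus $X_A=O_{\mathbb P}(nk)$, and the preceding inequality gives $X=O_{\mathbb P}(nk)$. Since $J(x_+)\ge J(|x|)$,

$$\sum_{i<j}A_{ij}J(|\widehat\theta_i-\widehat\theta_j|)\ge\rho\sum_{i<j}J(t_j-t_i)-O_{\mathbb P}(n\sqrt k). \tag{19}$$

*The second term.* We claim that, uniformly in $l$,

$$U_l\ge\eta\rho\,l(n-l)-o_{\mathbb P}(nD\kappa^2). \tag{20}$$

This is immediate if $\eta=o(\kappa^2)$. Otherwise $\eta\asymp\kappa^2$, and $W:=\eta nD\asymp nk^2/D\to\infty$.

Fix $\varepsilon>0$, and let $\mathcal B$ contain the models displaced by more than $\varepsilon n$ in the fitted ranking. Equation 6 gives

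$$\mathbb E|\mathcal B|\le\frac{Cn\sqrt k}{\varepsilon D}=o(\min\{n,W\}).$$

Call weight credited to the worse model *wrong*, and let $W_i$ be the total wrong weight on pairs containing $i$. Then $\mathbb E\sum_iW_i^2\le W+W^2/n$. By Cauchy–Schwarz, $\mathbb E\sum_{i\in\mathcal B}W_i=o(W)$.

Divide the true ranking into $O(1/\varepsilon)$ intervals of length at most $\varepsilon n$. By Chebyshev's inequality, the wrong weight between any two intervals is within $o_{\mathbb P}(W)$ of its mean. All wrong weight between $i\le l-\varepsilon n$ and $j>l+\varepsilon n$, with $i,j\notin\mathcal B$, is counted in $U_l$. Hence $U_l\ge\eta\rho\,l(n-l)-C\varepsilon W-o_{\mathbb P}(W)$ for all $l$. Letting $\varepsilon\to0$ proves equation 20.

*The dual bound.* Fix $\varepsilon>0$ again. For $i<j$, put $q_{ij}=(1-\varepsilon)P^\star_{ij}$ if both indices lie in $[\varepsilon n,(1-\varepsilon)n]$, and $q_{ij}=0$ otherwise. In equations 18 and 19, use

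$$J(t_j-t_i)\ge H(q_{ij})-q_{ij}(t_j-t_i),\qquad \|t\|_2^2\ge2\langle t,\theta^\star\rangle-\|\theta^\star\|_2^2.$$

Summing by parts,

$$\begin{aligned}L(\widehat\theta)\ge{}&\rho\sum_{i<j}H(q_{ij})-\frac\lambda2\|\theta^\star\|_2^2-o_{\mathbb P}(nk)\\&+\sum_l(t_{l+1}-t_l)\Big[U_l+\lambda\sum_{j>l}\theta^\star_j-\rho\sum_{i\le l<j}q_{ij}\Big].\end{aligned}$$

For $l$ outside $[\varepsilon n,(1-\varepsilon)n]$, the last sum in the bracket vanishes and the other terms are nonnegative. Inside that range, equations 15 and 20 bound the bracket below by $\varepsilon S_l-o_{\mathbb P}(nD\kappa^2)$. By Lemma 9, all brackets are nonnegative with probability tending to one.

Finally, $H((1-\varepsilon)q)\ge(1-\varepsilon)H(q)$ by concavity. Together with equation 17, this gives $L(\widehat\theta)\ge L^\circ-C\varepsilon nk-o_{\mathbb P}(nk)$. Let $\varepsilon\to0$. □

*Proof of Theorem 2.* In the common-law model,

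$$b_j-b_i=(1-2\eta)\rho(j-i),\qquad v_i=\rho\sum_{j\ne i}V_n\big(\sigma(|\theta^\star_i-\theta^\star_j|)\big).$$

Writing $w(y-z)=w(1-z)-w(1-y)$ shows that, uniformly for $z\in[0,1]$,

$$V_n(z)=(1-z)^2\operatorname{Var}(w)/r+O(\eta). \tag{21}$$

Equations 17 and 21 and Lemma 10 verify the hypotheses of Lemma 8.

Let $i/n\to x\in(0,1)$. In case (i), a Riemann sum gives

$$v_i/D\to\int V\big(\sigma(|u(x)-t'|)\big)f(t')\,dt'.$$

In case (ii), the score spacing near $i$ is $(1+o(1))/(n\kappa\varphi(x))$, and equation 14 controls distant terms. Since $\eta=o(\kappa)$, equation 21 gives

$$v_i/k\to\omega\varphi(x)\int_{\mathbb R}\sigma(-|t|)^2\,dt=\omega\varphi(x)(2\log2-1).$$

Here $h\to\infty$ and $h=o(n)$. Using $\int_0^\infty\Phi(-t)\,dt=1/\sqrt{2\pi}$ to sum over $j$ in equation 12, we obtain

$$\binom n2\mathcal R=\sum_i\frac{\sqrt{v_i/\pi}}{(1-2\eta)\rho}+o(nh).$$

Bounded convergence and the substitution $t=u(x)$ give equations 3 and 4. □

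## C Proofs of Theorem 1 and Corollary 4

**A lower bound by swapping models.** The *overlap* of two laws is one minus their total variation distance. Choose the true ranking uniformly. For positions $i<j$, pair each ranking with the one that exchanges the models in these positions. Under these two rankings, the probabilities of misordering those models sum to at least the overlap $O_{ij}$ of the two data laws. Every procedure therefore has average error at least

$$\frac12\binom n2^{-1}\sum_{i<j}O_{ij}. \tag{22}$$

The BT estimator has the same error for every true ranking, so this also bounds $\mathcal R$.

In the common-law model, the exchange affects fewer than $2m(j-i)$ units. Suppose the two laws of each unit have overlap at least $1-r'$, with $r'$ bounded away from one. Then $O_{ij}\ge(1-r')^{2m(j-i)}$. For fixed $m$, equation 22 is at least a constant times

$$\min\{1,\,1/(nmr')\}. \tag{23}$$

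*Proof of Theorem 1.* Here $\Gamma_{ij}=(1-2\eta)\rho(j-i)$, so Theorem 3 gives the upper bound. A unit is absent from the retained data with probability $1-r$ under either ranking. Equation 23 thus gives $\mathcal R\ge c/D$.

It remains to prove $\mathcal R\ge c\sqrt{\kappa/D}$. If this fails, there is a sequence with $\sqrt{D/\kappa}\,\mathcal R\to0$. The previous bound forces $D\kappa\to\infty$, and hence $n\to\infty$. Along a subsequence, one case of Theorem 2 applies, with $\omega\ge1-\bar r>0$. Its limit is positive, because a nonzero nonnegative quadratic has at most one root. This is a contradiction. □

*Proof of Corollary 4.* For (a), Hoeffding's inequality bounds the probability that a judged unit is retained with the wrong outcome by $e^{-2K(\tau-q_0)^2}\le d^{-2}$. It is retained with probability at least $p_0(1-e^{-2K(q_1-\tau)^2})\ge p_0/2$.

Take $\rho=mp$, $\eta=d^{-2}$ and the linear scores in equation 11. Then $\kappa\le2/d$ and $\mathbb EL(\theta^\star)\le Cn$. Lemma 7 and equation 9 require no separation condition, and they give $\mathbb E\Delta\le Cn/\rho$. An inverted or tied pair $i<j$ has $\widehat P_{ij}\ge1/2$. Therefore

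$$\mathbb EN\le2\mathbb E\Delta+2\sum_{i<j}P^\star_{ij}\le C(n/\rho+n^2\kappa)=O(n^2/d).$$

For (b), the laws of $Q$ and $1-Q$ have overlap $2\mathbb P[Q<1/2]>0$. Equation 23 with $r'=p(1-2\mathbb P[Q<1/2])$ proves the bound for all procedures.

For each of the three rules, pass to a subsequence on which $p$ and $\nu\le2$ converge, and $K$ is constant or tends to infinity. The law of $(w,y)$ on a judged unit then converges. In the limit, $\mathbb E[w(2y-1)\mid Q]$ is odd about $1/2$ and positive for $Q>1/2$. The assumptions on $g$ give $0<\eta_0<1/2$. Also, $wy$ is not constant, so $V(0)>0$. Equation 3 gives a finite positive limit for $\sqrt D\,\mathcal R$. Since $D\asymp d$ and every sequence has such a subsequence, $\mathcal R\asymp d^{-1/2}$.

For (c), put $\tau=1-t$ with $0<t\le1/2$. Then $D\asymp dt^{\gamma_+}$ and $\eta\asymp t^{\gamma_--\gamma_+}$. The difference $\mathbb P[Q\ge1-t]-\mathbb P[Q\le t]$ is positive for small $t$ and nondecreasing. Hence $\eta$ is bounded away from $1/2$, uniformly in $t$.

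Cutoffs with $D<1$ have error bounded below by equation 23. For the others, Theorem 1 gives

$$\inf_{0<\lambda\le D}\mathcal R\asymp d^{-1/2}t^{(\gamma_--3\gamma_+)/4}+d^{-1}t^{-\gamma_+}.$$

If $\gamma_-\le3\gamma_+$, the minimum has order $d^{-1/2}$. Otherwise the terms balance at $t\asymp d^{-2/(\gamma_++\gamma_-)}$, which gives the stated rate. □

## D Proof of Theorem 5

Put $\rho=mp$, $k=\rho/\delta$ and $h=\sqrt k/\rho$, and use the true scores as $\theta^\star$. We have $1/n\le\delta\to0$, $h\to\infty$ and $h=o(n)$. The spacing assumption gives, uniformly,

$$v_i=\rho\sum_{j\ne i}\sigma'(\theta^\star_i-\theta^\star_j)\asymp k,\qquad b_j-b_i\asymp\rho(j-i),\qquad \rho\sum_{i<j}P^\star_{ij}\le Cnk.$$

**The error of the fit.** We check the last hypothesis of Lemma 8 by a coding argument in the style of Barron & Cover (1991). Condition on the set of judged units. The estimator is then a function of the vector $\mathbf W$ of total wins. Let $P_{\mathbf W}$ be the conditional mass function of this vector, and let $\mathrm{lik}_\theta$ be the likelihood of the outcomes. Summing separately over each value of $\mathbf W$ shows that

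$$\mathbb E\Big[P_{\mathbf W}(\mathbf W)\,\frac{\mathrm{lik}_{\widehat\theta}}{\mathrm{lik}_{\theta^\star}}\Big]\le\sum_{\mathbf x}P_{\mathbf W}(\mathbf x)=1.$$

By Jensen's inequality, the expected log likelihood ratio is at most the entropy of $\mathbf W$.

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Sum this bound over the coordinates of $\mathbf W$ and average over the design, using concavity. We obtain

$$\mathbb E[L(\theta^\star)-L(\widehat\theta)]\le Cn\log k+\frac\lambda2\|\theta^\star\|_2^2=o(nk).$$

Thus equation 12 holds, and its Gaussian sum has order $nh$.

**The minimax lower bound.** Fix $M$ and consider positions with $0<j-i\le Mh$. Put $t=\theta^\star_j-\theta^\star_i=O(k^{-1/2})$. Exchanging the two models raises one score by $t$ and lowers the other by $t$.

Since $|(\log\sigma')'|\le1$, the curvature of each affected likelihood term changes by a factor $1+O(t)$. Also, $\sum_lA_{il}\sigma'(\theta^\star_i-\theta^\star_l)=v_i+O_{\mathbb P}(\sqrt k)$, and likewise for $j$. Direct comparisons of the two models contribute $O(mt)$ to the log likelihood ratio. Taylor's theorem therefore expresses this ratio as

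$$t(\xi_i-\xi_j)-\tfrac12t^2(v_i+v_j)+o_{\mathbb P}(1),$$

uniformly over these positions.

The overlap is the expectation of the smaller of one and the likelihood ratio. By the Lindeberg theorem,

$$\tfrac12O_{ij}=\Phi\Big(-\tfrac12t\sqrt{v_i+v_j}\Big)+o(1).$$

The same curvature bound gives $b_j-b_i=(1+o(1))\,t(v_i+v_j)/2$. Hence $O_{ij}/2$ equals the corresponding summand of equation 12, up to $o(1)$.

Sum over these positions in equation 22 and let $M\to\infty$, using the last assertion of Lemma 8. This gives $\mathcal R^\star\ge(1-o(1))\mathcal R$. Since $\mathcal R^\star\le\mathcal R$ and $\mathcal R\asymp h/n\asymp1/(n\sqrt{p\delta})$, the theorem follows. □
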